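\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\Ac}{\mathcal A_{\mathrm c}}
\newcommand{\That}{\hat{\mathcal T}^{\mathrm{hbc}}_\theta}

\title{A Short Polynomial Proof of Universal Approximation for RA-PI-DeepONet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a reach-avoid differential game depends on an avoid function that describes the unsafe states. Kokolakis et al.\ recently proved that RA-PI-DeepONet, a neural operator with a built-in terminal condition, approximates this dependence uniformly over avoid functions with a common bound and Lipschitz constant. However, their proof rests on the universal approximation theorem for operators, which requires compactness in a function space and a regularized division by the remaining time. In this paper, we give a short proof that needs none of these three ingredients. Specifically, we approximate the value by one polynomial in the sensor readings, time, and state. After its terminal value is subtracted, the polynomial is exactly divisible by the remaining time, and the quotient is already a sum of branch-trunk products. The proof covers every continuous nonpolynomial activation function and shows that any sensor set of covering radius less than $\epsilon/(2L)$ yields accuracy $\epsilon$ on $L$-Lipschitz avoid functions. Beyond calculus, it uses only Gr\"onwall's inequality and the Weierstrass approximation theorem.
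\end{abstract}

\section{Introduction}
\textit{Safety verification} of an autonomous system has to be repeated when the obstacles around the system change. In a \textit{reach-avoid differential game}, the obstacles are described by an avoid function, and the outcome of the verification is a value function that solves a Hamilton-Jacobi-Isaacs variational inequality~\cite{margellos}. It is therefore useful to approximate, once and for all, the \textit{solution operator} that takes the former function to the latter.

\textit{Deep Operator Networks} (DeepONets) represent an operator by a sum of products of two kinds of networks, one reading samples of the input function and the other reading the query point~\cite{chen,lu}. The \textit{RA-PI-DeepONet} of Kokolakis et al.~\cite{source} multiplies a DeepONet by the remaining time $\tf-t$ and adds the terminal value, in the manner of~\cite{lagaris,singh}. The main theorem of that paper~\cite[Theorem~3]{source} states that this architecture can approximate the solution operator with arbitrarily small uniform error.

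The proof in~\cite{source}, which is the only one we know of, has two layers. The outer layer treats the factor $\tf-t$. Since division by this factor can destroy continuity, the authors divide by $\tf-t+\delta$ and estimate the resulting error separately near to and far from $\tf$. Related results divide only away from the terminal time~\cite{hebner} or assume that the quotient is regular~\cite{florencio}. The inner layer is the \textit{universal approximation theorem for operators}~\cite{chen,lu}, which supplies the sensors, the separation of variables, and the networks once the class of avoid functions is known to be compact. This is itself a substantial result; for instance, its recent derivation in~\cite{ismailov} combines the Stone-Weierstrass theorem on a set of functions, the Riesz representation theorem, and a partition of unity.

A single \textit{polynomial} can do the work of both layers, because polynomials separate variables and obey the factor theorem. The devices that we combine to this end are classical. Polynomial approximation of operators appears in~\cite{boyd}, polynomials multiplied by a factor vanishing on the boundary are standard trial functions~\cite{kantorovich}, and correcting a Weierstrass polynomial by its value at a point is a textbook step~\cite[Corollary~7.27]{rudin}. We pass to finitely many variables by McShane's extension formula~\cite{mcshane}, and from polynomials to networks by the argument of Leshno et al.~\cite{leshno,pinkus}.

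\paragraph*{Contributions}
This paper makes two contributions. First, we prove \cite[Theorem~3]{source} under its original hypotheses without an operator approximation theorem, compactness of a set of functions, regularization, or a case distinction in time. No result of~\cite{source} is used, and the two standard facts that we need about games and networks are proved in full. Second, the same proof shows that the sensors may be fixed in advance, subject only to an explicit bound on their covering radius.

\paragraph*{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of a vector, and $\|f\|_{\infty,X}$ for the supremum of $|f|$ over $X$. For compact $Y\subset\mathbb R^q$, the space $C(Y)$ of continuous real functions carries the supremum norm. By the \textit{Weierstrass theorem} we mean the density of the polynomials in $C(Y)$ \cite[Theorem~7.32]{rudin}.

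\section{Reach-Avoid Differential Games}
In this section, we recall the game studied in~\cite{source} and prove the one estimate on its value that we need.

Fix $t_0<\tf$, put $T\triangleq\tf-t_0$, and let $U\subset\mathbb R^{m_u}$ and $D\subset\mathbb R^{m_d}$ be nonempty and compact. From an initial time $t\in[t_0,\tf]$, the state evolves according to
\begin{equation}\label{eq:system}
\dot\xi(s)=F(\xi(s),u(s),d(s)),\quad \xi(t)=x,\quad s\in[t,\tf].
\end{equation}
Here $F:\mathbb R^n\times U\times D\to\mathbb R^n$ is continuous and $L_F$-Lipschitz in its first argument, and $c_F\triangleq\sup\|F\|<\infty$. Let $\mathcal U$ and $\mathcal D$ be the sets of measurable maps from $[t_0,\tf]$ into $U$ and $D$. Let $\Gamma$ be the set of \textit{nonanticipative strategies}, that is, of maps $\gamma:\mathcal D\to\mathcal U$ that preserve almost-everywhere agreement on each interval $[t_0,\tau]$.

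Fix a bounded $L_r$-Lipschitz \textit{reach function} $r:\mathbb R^n\to\mathbb R$, and let $\mathcal A$ be the set of bounded Lipschitz \textit{avoid functions} $a:\mathbb R^n\to\mathbb R$. The cost and the value are
\begin{gather}
J_a(t,x,u,d)\triangleq\min_{\tau\in[t,\tf]}
\max\Big\{r(\xi(\tau)),\max_{s\in[t,\tau]}a(\xi(s))\Big\},\label{eq:cost}\\
V_a(t,x)\triangleq\inf_{\gamma\in\Gamma}\sup_{d\in\mathcal D}
J_a(t,x,\gamma[d],d),\label{eq:value}
\end{gather}
and the solution operator is $\mathcal T[a]\triangleq V_a$.\footnote{Inputs and strategies defined only on $[t,\tf]$ give the same value. A strategy on $[t,\tf]$ is extended by a constant control before $t$, and a strategy on $[t_0,\tf]$ is restricted by fixing $d$ before $t$. Neither operation increases the worst-case cost.} Directly from \eqref{eq:cost},
\begin{equation}\label{eq:terminal}
V_a(t,x)\geq a(x),\qquad V_a(\tf,x)=\max\{r(x),a(x)\}.
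\end{equation}

Given a nonempty compact set $\Omega\subset\mathbb R^n$, define the compact sets $K\triangleq[t_0,\tf]\times\Omega$ and
\[
\Omega'\triangleq\{y\in\mathbb R^n:\operatorname{dist}(y,\Omega)\leq c_FT\}.
\]
The following proposition combines the usual Gr\"onwall estimate for value functions~\cite{evans,margellos} with the comparison of costs used in \cite[Theorem~2]{source}.

\begin{proposition}\label{pr:stability}
Let $a,g\in\mathcal A$, with $g$ being $L$-Lipschitz on $\Omega'$, and put $\Lambda\triangleq\max\{L,L_r\}e^{L_FT}$. Then, for $(t,x),(t',x')\in K$,
\begin{multline}\label{eq:stability}
|V_a(t,x)-V_g(t',x')|\leq\|a-g\|_{\infty,\Omega'}\\
+\Lambda\big(\|x-x'\|+c_F|t-t'|\big).
\end{multline}
\end{proposition}
\begin{proof}
Let $\xi$ and $\xi'$ solve \eqref{eq:system} from $(t,x)$ and $(t',x')$ with the same inputs, and extend each by a constant back to time $t_0$. Both intervals in \eqref{eq:cost} may then start at $t_0$ without changing the cost. The two paths have speed at most $c_F$, so they stay in $\Omega'$. With $\Delta\triangleq\|x-x'\|+c_F|t-t'|$, they satisfy
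\[
\|\xi(s)-\xi'(s)\|\leq\Delta+L_F\int_{t_0}^s\|\xi(\tau)-\xi'(\tau)\|\,\mathrm d\tau,
\]
and Gr\"onwall's inequality gives $\|\xi(s)-\xi'(s)\|\leq e^{L_FT}\Delta$. Hence, at every time, $|r(\xi)-r(\xi')|$ and $|a(\xi)-g(\xi')|$ are at most the right-hand side of \eqref{eq:stability}. A uniform bound on differences is preserved by infima and suprema over a common index set, and thus by \eqref{eq:cost} and \eqref{eq:value}.
\end{proof}

In particular, $V_a|_K$ depends only on $a|_{\Omega'}$. Taking $(t',x')=(t,x)$ and $\Omega=\{x\}$ also shows that $\mathcal T$ is $1$-Lipschitz, which is \cite[Theorem~2]{source}.

\section{RA-PI-DeepONet}
In this section, we describe the inputs and the architecture, and then prove the approximation theorem.

\subsection{The Class of Avoid Functions}
For $M,L>0$, let $\Ac=\Ac(\Omega',M,L)$ consist of those restrictions $a|_{\Omega'}$, $a\in\mathcal A$, that are $L$-Lipschitz and take values in $[-M,M]$. Given \textit{sensor points} $x_1,\dots,x_m\in\Omega'$, write
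\[
\bar a\triangleq(a(x_1),\dots,a(x_m)),\qquad
h\triangleq\max_{y\in\Omega'}\min_j\|y-x_j\|.
\]
Since $\Omega'$ is compact, the \textit{covering radius} $h$ can be made as small as we wish. Comparing each point of $\Omega'$ with a nearest sensor gives
\begin{equation}\label{eq:sampling}
\|a-g\|_{\infty,\Omega'}\leq\|\bar a-\bar g\|_\infty+2Lh,\quad a,g\in\Ac.
\end{equation}

\subsection{RA-PI-DeepONet Architecture}
The architecture of~\cite{source} is
\begin{multline}\label{eq:ansatz}
\That[a](t,x)\triangleq\max\{r(x),a(x)\}\\
+(\tf-t)\Big(\sum_{k=1}^p\mathcal B_k(\bar a)\,\mathcal N_k(t,x)+b_0\Big),
\end{multline}
where $\mathcal B:\mathbb R^m\to\mathbb R^p$ is the \textit{branch network}, $\mathcal N:\mathbb R^{1+n}\to\mathbb R^p$ is the \textit{trunk network}, and $\theta$ lists their weights and the bias $b_0$. One hidden layer will suffice. A \textit{shallow network} with activation function $\sigma$ is a finite linear combination of functions $y\mapsto\sigma(w^{\mathrm T}y+\zeta)$. Placing $p$ of these side by side gives a network with one hidden layer and $p$ outputs.

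The next proposition and its method of proof are due to Leshno et al.~\cite{leshno}; see also~\cite{pinkus}. We include the proof so that no approximation theorem for networks is taken on trust.

\begin{proposition}[\cite{leshno}]\label{pr:monomials}
Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial, and let $Y\subset\mathbb R^q$ be compact. Then, the closure $S$ of the shallow networks in $C(Y)$ contains every polynomial.
\end{proposition}
\begin{proof}
As $S$ is a linear space, consider a monomial $y^\alpha$ of degree $k$. Some convolution $\psi=\sigma*\varphi$, with $\varphi$ smooth and compactly supported, has $\psi^{(k)}(\zeta)\neq0$ at some $\zeta$. Otherwise $\sigma$ would be a pointwise limit of polynomials of degree at most $k$, and hence a polynomial by Lagrange interpolation. For each $w\in\mathbb R^q$, the function
\[
y\mapsto\psi(w^{\mathrm T}y+\zeta)=\int\sigma(w^{\mathrm T}y+\zeta-s)\varphi(s)\,\mathrm ds
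\]
lies in $S$, since the Riemann sums converge uniformly on $Y$. By induction, so do all its partial derivatives in $w$, since the difference quotients also converge uniformly on $Y$. At $w=0$, the derivative $\partial_w^\alpha$ equals $\psi^{(k)}(\zeta)\,y^\alpha$.
\end{proof}

\subsection{Universal Approximation}
Sensors with $2Lh<\epsilon$ exist for every $\epsilon>0$, so the following theorem contains \cite[Theorem~3]{source}.

\begin{theorem}\label{th:main}
Let $\Omega\subset\mathbb R^n$ be nonempty and compact, let $M,L,\epsilon>0$, and let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Take any sensors $x_1,\dots,x_m\in\Omega'$ with $2Lh<\epsilon$. Then, there are an integer $p\geq1$ and branch and trunk networks, each with one hidden layer and activation function $\sigma$, for which \eqref{eq:ansatz} with $b_0=0$ satisfies
\begin{equation}\label{eq:main}
\sup_{a\in\Ac}\ \sup_{(t,x)\in K}
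\big|\That[a](t,x)-\mathcal T[a](t,x)\big|<\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
Put $\eta\triangleq(\epsilon-2Lh)/4$ and $Z\triangleq[-M,M]^m$.

\textit{Step 1: Approximate the value by a polynomial.} On $Z\times K$, define
\[
\Phi(z,t,x)\triangleq\inf_{g\in\Ac}\big\{V_g(t,x)+\|z-\bar g\|_\infty\big\}.
\]
The functions in braces are at least $-M$ by \eqref{eq:terminal} and share a Lipschitz constant by \eqref{eq:stability}, so $\Phi$ is finite and continuous. For $a\in\Ac$,
\[
V_a(t,x)-2Lh\leq\Phi(\bar a,t,x)\leq V_a(t,x),
\]
where the lower bound follows from \eqref{eq:stability} and \eqref{eq:sampling}, and the upper bound from the choice $g=a$. By the Weierstrass theorem, some polynomial $P$ is within $\eta$ of $\Phi+Lh$ on $Z\times K$. Thus, $E_a(t,x)\triangleq P(\bar a,t,x)-V_a(t,x)$ satisfies
\begin{equation}\label{eq:E}
\|E_a\|_{\infty,K}\leq Lh+\eta,\quad a\in\Ac.
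\end{equation}

\textit{Step 2: Divide.} Since $\tf-t$ divides each $t^j-\tf^j$, there is a polynomial $Q$ with
\[
P(z,t,x)-P(z,\tf,x)=(\tf-t)\,Q(z,t,x).
\]
By the terminal condition in \eqref{eq:terminal},
\begin{multline}\label{eq:identity}
\max\{r(x),a(x)\}+(\tf-t)\,Q(\bar a,t,x)-V_a(t,x)\\
=E_a(t,x)-E_a(\tf,x).
\end{multline}

\textit{Step 3: Replace polynomials by networks.} Expanding into monomials, write $Q=\sum_{k=1}^p\beta_k(z)\nu_k(t,x)$ with polynomials $\beta_k$ and $\nu_k$. By Proposition~\ref{pr:monomials}, these finitely many bounded factors are uniform limits of shallow networks on $Z$ and $K$, respectively. Hence, there are shallow networks $\mathcal B_k$ and $\mathcal N_k$ with
\[
\Big|\sum_{k=1}^p\mathcal B_k(z)\,\mathcal N_k(t,x)-Q(z,t,x)\Big|\leq\frac{\eta}{T}
\quad\text{on }Z\times K.
\]
Together with \eqref{eq:E} and \eqref{eq:identity}, this bounds the left-hand side of \eqref{eq:main} by $2(Lh+\eta)+\eta=\epsilon-\eta$.
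\end{proof}

Note that Step~1 has to precede Step~2. For $n=1$, $F=u\in[-1,1]$, $r(x)=\min\{|x|,1\}$, and $a=0$, dividing the value itself gives
\[
\frac{V_a(t,x)-V_a(\tf,x)}{\tf-t}=-\min\Big\{1,\frac{|x|}{\tf-t}\Big\},\quad|x|\leq1,
\]
which has no limit at $(\tf,0)$. The regularization in~\cite{source} serves to remove such discontinuities, and they never arise when a polynomial is divided.

The conclusion does not depend on the convention chosen for the networks. To obtain trunk outputs that are single neurons, as in~\cite{chen}, expand each $\mathcal N_k$ and move its coefficients into the branch. Moreover, Step~3 applies unchanged to any class of deep networks that approximates polynomial maps uniformly on compact sets.

Finally, the condition $2Lh<\epsilon$ yields a sensor count. Enclose $\Omega'$ in a cube of side $\ell>0$, cut the cube into equal subcubes of diameter at most $\epsilon/(3L)$, and pick one point of $\Omega'$ from each subcube that meets it. This gives $m\leq\lceil3\sqrt n\,\ell L/\epsilon\rceil^n$. Sensor spacing proportional to $\epsilon$ also appears in the bounds of~\cite{liu} for ReLU DeepONets without a terminal constraint.

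\section{Conclusion}
We reproved the universal approximation theorem for RA-PI-DeepONet by approximating the value with a polynomial, factoring out the remaining time, and replacing monomials with shallow networks. Every approximation takes place on a compact subset of a Euclidean space, and the game enters only through \eqref{eq:terminal} and \eqref{eq:stability}. Like the original theorem, the result asserts the existence of weights. It gives no bound on the network widths and does not address whether physics-informed training finds such weights.

\end{document}
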